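# The Sobol indices of the first kind as the least seed-averaged indices of a stochastic model with continuous inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stochastic model, given as a family of output laws, can be written in many ways as a function of its inputs and a random seed. Hart, Alexanderian and Gremaud (HAG) compute Sobol indices for each frozen seed and average them. We ask which values these averages take as the representation varies. The output is real with finite nonzero variance, and there are at least two inputs, independent and atomless. We show that the least first-order HAG index is Mazo's index of the first kind, and that one representation attains it for every input and every seed. If the noise is additive, the vectors of HAG indices of all orders fill a simplex exactly: the noise's share of the variance can be assigned to the inputs and their interactions in arbitrary proportions. For general noise they lie in this simplex and fill the interior of a second explicit one, so they are uniquely determined only for deterministic models. The supremum of a first-order or closed index is given by a variational formula and lies between two Wasserstein bounds, each of which can be exact. We also constrain the law of the indices across seeds and derive consequences for the number of repetitions.

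**Key words.** Sobol indices, stochastic model, representation, common random numbers, purification.

**AMS subject classifications.** 60E15, 62J10, 65C05

## 1. Introduction

Global sensitivity analysis apportions the variability of a model's output among its inputs. For a function $h$ of independent inputs $X=(X_1,\dots,X_p)$, the usual measure of the importance of $X_j$ is the Sobol index $\operatorname{Var}\mathrm E(h(X)|X_j)/\operatorname{Var}h(X)$ [15].

A stochastic model returns a draw $Y$ from a law $Q_x$ that depends on the input $x$. It can always be written as $Y=f(X,Z)$, with a seed $Z$ independent of $X$. In [14], Mazo studies the indices of the first and second kinds,

$$
S'_j=\frac{\operatorname{Var}\mathrm E(Y|X_j)}{\operatorname{Var}Y},\qquad
S''_j=\frac{\operatorname{Var}\mathrm E(Y|X_j)}{\operatorname{Var}\mathrm E(Y|X)};
$$

see also [9]. Both depend on the law of $(X,Y)$ only. In [8], the seed is frozen and the Sobol indices of $f(\cdot,Z)$ are computed. They are random, and their means are the *HAG indices*

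$$
S_j^{\mathrm{HAG}}=\mathrm E\left(\frac{\operatorname{Var}(\mathrm E[Y|X_j,Z]\,|\,Z)}{\operatorname{Var}(Y|Z)}\right).
$$

In [17], the three approaches are compared and presented as answers to different questions.

The pair $(f,Z)$ is not unique, and Section 2.2 of [14] leaves open whether the HAG indices are. In [11], an example shows that the total indices obtained by treating $Z$ as one more input depend on the representation. In [6], such total indices are studied in a causal setting, where the comonotone coupling of the outputs gives a lower bound. These results concern ratios of expectations, whose denominator is fixed by the model. A HAG index is the expectation of a ratio, and both terms of that ratio change with the representation.

We ask for the set of all values that the HAG indices of a given model can take. To our knowledge this set has not been studied. We assume that $p\ge2$, that the inputs are independent and atomless, and that $0<\operatorname{Var}Y<\infty$. Our first result links two of the three approaches:

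$$
S'_j=\min_{(f,Z)}S_j^{\mathrm{HAG}}.
$$

If the noise is additive, $S_j^{\mathrm{HAG}}$ takes exactly the values in $[S'_j,S'_j+\eta]$, where $\eta=\mathrm E\operatorname{Var}(Y|X)/\operatorname{Var}Y$. In that case we also find the joint range of the indices of all orders. For arbitrary nonzero noise, the joint range has full dimension, which settles the question in [14] for every model satisfying our assumptions. The supremum of $S_j^{\mathrm{HAG}}$ is expressed through Wasserstein distances, and the comonotone bound turns out not to be valid for HAG indices.

Section 2 sets the notation. Section 3 treats the least value and Section 4 the other values. Section 5 deals with fluctuations from seed to seed and with repetitions. Section 6 applies the results to test models from [8, 14]. The proofs are in the appendices.

## 2. Representations and their sensitivity indices

### 2.1. Models and representations

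A stochastic model is a Borel family $Q=\{Q_x\}$ of probability measures on $\mathbb R$, together with a law for $X$. Given $X=x$, the output $Y$ has law $Q_x$. The following holds throughout.

**Assumption.** *There are $p\ge2$ inputs, they are independent with atomless laws, and $D:=\operatorname{Var}Y$ is finite and positive.*

Applying to each input its distribution function changes no Sobol index. We therefore take $X$ uniform on $[0,1)^p$.

**Definition 2.1.** *A representation of $Q$ is a random element $Z$ of a standard Borel space, called the seed, and a Borel function $f$ such that $f(x,Z)$ has law $Q_x$ for every $x$. The functions $f^z=f(\cdot,z)$ are its trajectories.*

Such a seed can be encoded by one real number, as in [14]. The quantile function $q(x,t)$ of $Q_x$, set to zero for $t\in\{0,1\}$, is a representation with a uniform seed.

Null sets are harmless. If $f(x,Z)$ has the right law for almost every $x$ only, we use $q$ and an additional uniform seed at the remaining $x$. If almost every trajectory has some property, we replace the others by one that has it.

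Put

$$
g(x)=\mathrm E(Y|X=x),\quad e(x,t)=q(x,t)-g(x),\quad \sigma^2=\mathrm E\operatorname{Var}(Y|X),\quad \eta=\sigma^2/D .
$$

The model is *deterministic* if $\sigma^2=0$. The noise is *additive* if $Y-g(X)$ is independent of $X$, that is, if $e(x,t)=e(t)$ almost everywhere.

### 2.2. The indices

Write $[p]=\{1,\dots,p\}$, and let $\|\cdot\|$ be the norm of $L^2([0,1)^p)$. Let $h=\sum_{v\subset[p]}h_v$ be the Sobol–Hoeffding decomposition of $h$. Thus $h_v$ depends on $x_v$ only and has zero integral in each $x_j$, $j\in v$. For nonempty $v$, put

$$
S_v(h)=\frac{\|h_v\|^2}{\operatorname{Var}h},\qquad \operatorname{Var}h=\sum_{w\ne\emptyset}\|h_w\|^2 .
$$

The vector $S(h)$ lies in the simplex $\Delta$ of probability vectors indexed by the nonempty subsets of $[p]$. The vertices of $\Delta$ are denoted by $\delta_v$. We write $j$ for $\{j\}$.

If $h$ is constant, we read $0/0$ as $0$ for $v\ne[p]$ and set $S(h)=\delta_{[p]}$. The representations constructed in Theorems 3.1, 3.2 and 4.2(iii) have no constant trajectory.

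**Definition 2.2.** *With $V_v=\|g_v\|^2$, the indices of the first kind are $S'_v=V_v/D$. The HAG indices of a representation form the vector $S^{\mathrm{HAG}}=\mathrm E\,S(f^Z)$. The set of these vectors over all representations of $Q$ is denoted by $\mathcal H$.*

The indices of the first kind sum to $1-\eta$, whereas the HAG indices sum to one. Every representation satisfies

$$
\mathrm E f^Z_v=g_v,\qquad \mathrm E\|f^Z-g\|^2=\sigma^2,\qquad \mathrm E\operatorname{Var}f^Z\le D. \tag{2.1}
$$

## 3. The least value of the HAG indices

### 3.1. A characterization of the indices of the first kind

**Theorem 3.1.**

*(i) Every representation satisfies $S_v^{\mathrm{HAG}}\ge S'_v$ for every nonempty $v$.*

*(ii) There is a representation such that, for every seed $z$, $\operatorname{Var}f^z=D$ and $f^z_v=g_v$ for all $v\ne[p]$.*

*Hence $S'_v=\min\{s_v:s\in\mathcal H\}$ for every nonempty $v\neq[p]$, and one representation attains all these minima.*

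Thus the index of the first kind is the part of the HAG index that no change of implementation can remove. In (ii), all the noise sits in the interaction of highest order, and any single trajectory returns $S'_1,\dots,S'_p$ exactly.

Independent noise at every point $x$ would suggest such a result, but it does not define a measurable function $f$. We construct $f$ by repeated halving instead; see Appendix A.

### 3.2. Trajectories that reproduce the laws of the model

If the outputs have densities, or take values in a fixed countable set, much more than variances can be matched.

**Theorem 3.2.** *Suppose that the $Q_x$ are absolutely continuous with respect to a common $\sigma$-finite measure. Then there is a representation such that, for every seed $z$ and every $u\ne[p]$, the pairs $(X_u,f^z(X))$ and $(X_u,Y)$ have the same law.*

Every sensitivity measure that depends only on the law of such a pair, for instance those of [1, 5], then has the same value on each trajectory as on the stochastic model. For one input and an absolutely continuous joint law, a decomposition of this kind is due to Sudakov [16]. Here $p$ overlapping marginal laws are preserved at once.

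**Example 1** (Domination cannot be dropped). Let $Y=X_1+X_2+3B$, where $B$ is an independent fair coin with values $0$ and $1$. Suppose that $(X_j,h(X))$ has the law of $(X_j,Y)$ for $j=1,2$. Write $h=h^0+3\beta$ with $h^0\in[0,2)$ and $\beta\in\{0,1\}$. The quantity $\mathrm E(h^0(X)-X_1-X_2)^2$ involves laws of pairs only, so it is zero. Hence $(X,\beta(X))$ is the same function of $(X_1,h(X))$ as $(X,B)$ is of $(X_1,Y)$. This makes $\beta(X)$ a fair coin independent of $X$, which is absurd.

## 4. The other values of the HAG indices

### 4.1. Moving the noise from one input to another

Let $\tau$ be the continuous $1$-periodic function equal to $|2t-1|$ on $[0,1]$. For nonempty $v$ and a positive integer $K$, put

$$
f_{v,K}(x,z)=q\Big(x,\ \tau\Big(z+K\sum_{j\in v}x_j\Big)\Big). \tag{4.1}
$$

With $Z$ uniform on $[0,1)$, the second argument of $q$ is uniform for every $x$, so this is a representation.

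For every $w\subset[p]$, including $w=\emptyset$, let $N_w=\int_0^1\|e(\cdot,t)_w\|^2\,dt$. These numbers sum to $\sigma^2$. Define

$$
s^{(v)}=S'+\frac1D\sum_{w\subset[p]}N_w\,\delta_{w\cup v}\in\Delta .
$$

**Proposition 4.1.** *As $K\to\infty$, $S(f^Z_{v,K})\to s^{(v)}$ in probability. In particular, $s^{(v)}$ lies in the closure of $\mathcal H$.*

In the limit, the shift in (4.1) moves the noise carried by each component $w$ to the component $w\cup v$.

**Theorem 4.2.**

*(i) The set $\mathcal H$ is convex and is contained in the simplex $S'+\eta\Delta$.*

*(ii) If $\sigma^2>0$, the $2^p-1$ points $s^{(v)}$ are affinely independent, and $\mathcal H$ contains the relative interior of their convex hull.*

*(iii) If the noise is additive, then $\mathcal H=S'+\eta\Delta$. Moreover, for each nonempty $v$, some representation has $S(f^z)=S'+\eta\delta_v$ for every seed $z$.*

With additive noise, $\mathcal H$ therefore depends on the noise law through its variance only. An input on which $Q_x$ does not depend at all can have first-order index $\eta$ on every trajectory.

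If $\sigma^2>0$, part (ii) shows that $\mathcal H$ has nonempty interior in $\Delta$. If $\sigma^2=0$, almost every trajectory equals $g$. This gives the following.

**Corollary 4.3.** *Let the real numbers $c_v$ be not all equal. Then $\sum_vc_vS_v^{\mathrm{HAG}}$ is the same for all representations if and only if the model is deterministic.*

The corollary covers the first-order, interaction and total indices, as well as the difference between the indices of two inputs.

### 4.2. The greatest value

Fix a nonempty $u\ne[p]$, and write $\bar S_u=\sum_{\emptyset\ne v\subset u}S_v$ for the closed index. Put

$$
\theta(Q)=\inf_{(f,Z)}\big(1-\bar S_u^{\mathrm{HAG}}\big).
$$

For $u=\{j\}$, $1-\theta$ is the supremum of $S_j^{\mathrm{HAG}}$. For $u=[p]\setminus\{j\}$, $\theta$ is the infimum of the total HAG index of $X_j$.

Let $X'$ agree with $X$ on $u$ and have independently redrawn coordinates elsewhere. With $W_k$ the Wasserstein distance of order $k$, define

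$$
\omega_k(Q)=\frac{\mathrm E\,W_k(Q_X,Q_{X'})^2}{2D},\qquad k=1,2 .
$$

The number $\omega_2$ is the comonotone value of the total index considered in [6]. Related Wasserstein indices appear in [4]. For a model with constant output, which can occur as a mixture component below, set $\theta=\omega_2=1$.

**Theorem 4.4.** *We have*

$$
\theta(Q)=\inf\Big\{\sum_k\alpha_k\,\omega_2(Q^k)\ :\ Q_x=\sum_k\alpha_kQ^k_x\ \text{ for all }x\Big\}, \tag{4.2}
$$

*where the infimum is over finite or countable mixtures of models, with weights $\alpha_k>0$ that do not depend on $x$. Moreover,*

$$
\omega_1(Q)\le\theta(Q)\le\omega_2(Q). \tag{4.3}
$$

If $e(x,t)$ depends on $x$ through $x_u$ only, then $Q_X$ and $Q_{X'}$ are translates of each other. The two bounds then coincide and $1-\theta=\bar S'_u+\eta$. When the bounds differ, either one can be exact.

**Example 2** (The upper bound is exact). Let $Y\in\{0,1\}$ with $P(Y=1)=1/2$. Every mixture component has variance at most $1/4=D$, and $W_2^2$ is jointly convex under mixing. So (4.2) gives $\theta=\omega_2=2\,\mathrm E|g(X)-g(X')|$.

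**Example 3** (The lower bound is exact). Let $p=2$, $u=\{1\}$ and $\chi(t)=\operatorname{sign}(t-1/2)$. The seed consists of a fair sign $\xi$ and an independent variable $\Lambda\in(0,1]$ with mean $\lambda$. Consider the model represented by

$$
f=\xi\sqrt{\Lambda(1-\Lambda)}\,\chi(x_1)+\Lambda\,\chi(x_2).
$$

Here $\operatorname{Var}f^Z=\Lambda$ and $1-S_1(f^Z)=\Lambda$, so $\theta\le\lambda$. Also $D=\lambda$ and $g=\lambda\chi(x_2)$. Since $W_1$ is at least the distance between the means, $\omega_1\ge\lambda$. Thus $\theta=\omega_1=\lambda$.

Now let $\Lambda$ equal $1$ with probability $\alpha\in(0,1/2]$ and $\varepsilon$ otherwise. As $\varepsilon\to0$, we have $\lambda\to\alpha$. The two output laws tend to those of $\pm B$, with $B$ Bernoulli of parameter $\alpha$. Their squared $W_2$ distance tends to $2\alpha$, so $\omega_2\to1/2$. A total HAG index can therefore be smaller than the comonotone value $\omega_2$ by an arbitrarily large factor.

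## 5. Fluctuations from seed to seed

### 5.1. The possible laws of the indices

The method of [8] reports the whole law of $S(f^Z)$. The indices of the first kind constrain this law beyond its mean.

**Theorem 5.1.**

*(i) For every representation, the law $\mu$ of $S(f^Z)$ satisfies*

$$
\Big(\sum_vc_v\sqrt{S'_v}\Big)^2\le\int_\Delta\Big(\sum_vc_v\sqrt{s_v}\Big)^2\mu(ds)\qquad\text{whenever all }c_v\ge0. \tag{5.1}
$$

*(ii) Conversely, let $\mu$ be a law on the relative interior of $\Delta$ that satisfies (5.1). Then some model with the same $g$ and $\sigma^2$ as $Q$ has a representation for which $S(f^Z)$ has law $\mu$.*

So, for laws on the interior of $\Delta$, (5.1) is everything that $g$ and $\sigma^2$ imply. The model in (ii) need not be $Q$ itself.

### 5.2. Repetitions with shared seeds

In [14], $m$ runs are averaged at each explored input, and every run has a fresh seed. Suppose instead that the same independent seeds $Z_1,\dots,Z_m$ are used at all inputs. The function being analysed is then

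$$
\bar f_m=\frac1m\sum_{k=1}^mf^{Z_k}.
$$

As the number of explorations grows, a consistent estimator converges to the random vector $S(\bar f_m)$. Let $V=\operatorname{Var}g$, and let $i$ and $j$ be two inputs with $V_i>V_j$.

**Proposition 5.2.** *For every representation and every nonempty $v$,*

$$
\frac{V_v}{V+\sigma^2/m}\le\mathrm E\,S_v(\bar f_m)\le\frac{V_v+\sigma^2/m}{V+\sigma^2/m}. \tag{5.2}
$$

*Hence $\mathrm E\,S_i(\bar f_m)>\mathrm E\,S_j(\bar f_m)$ if $m>\sigma^2/(V_i-V_j)$. If $m<\sigma^2/(V_i-V_j)$ and the noise is additive, there are representations for which $P(S_j(\bar f_m)>S_i(\bar f_m))$ is arbitrarily close to one.*

For first-order indices, the lower bound in (5.2) is the biased limit found for fresh seeds in Theorem 5.1 of [14]. Sharing the seeds can thus only raise the expected limit, but it can also reverse the ranking. The next result bounds the probability that it does.

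**Proposition 5.3.** *Let $a=\sqrt{V_i}>b=\sqrt{V_j}$ and $\gamma=\sigma^2/m>0$. For every representation,*

$$
P\big(S_j(\bar f_m)\ge S_i(\bar f_m)\big)\le
\begin{cases}
\dfrac{2\gamma}{2\gamma+(a-b)^2}&\text{if }\gamma\le b(a-b),\\[2ex]
\dfrac{2(b^2+\gamma)}{a^2+b^2+\gamma}&\text{if }b(a-b)\le\gamma\le a^2-b^2,\\[2ex]
1&\text{if }\gamma\ge a^2-b^2 .
\end{cases}
$$

*For $m=1$, equality holds for a representation of some model with the same $g$ and $\sigma^2$.*

## 6. Two test models

### 6.1. The linear model

The experiments in [14] use $Y=X_1+1.2X_2+\sigma Z$ with independent standard normal variables. In this representation, every trajectory has first-order indices $0.41$ and $0.59$. Theorem 4.2(iii) and Proposition 5.2 give the following, with the endpoints rounded.

| $\sigma$ | Range of $S_1^{\mathrm{HAG}}$ | Range of $S_2^{\mathrm{HAG}}$ | Least $m$ such that $\mathrm E S_2(\bar f_m)>\mathrm E S_1(\bar f_m)$ in all representations |
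|---|---|---|---|
| 4 | $[0.054,\,0.922]$ | $[0.078,\,0.946]$ | 37 |
| 0.9 | $[0.308,\,0.557]$ | $[0.443,\,0.692]$ | 2 |

In both cases there is a representation in which every seed ranks $X_1$ above $X_2$. For comparison, the numbers of repetitions selected in [14] for fresh seeds are 5 and 1.

### 6.2. A model with nonadditive noise

In Example 1.1 of [8], $Q_x$ is normal with mean $x_1$ and standard deviation $x_2$. The inputs are uniform on $(0,1)$ and $(1,L+1)$. With $C=4L^2+12L+13$, we have $D=C/12$, $S'_1=1/C$ and $S'_2=0$.

For $u=\{1\}$, the distances are $W_2=|X_2-X'_2|$ and $W_1=\sqrt{2/\pi}\,W_2$. For $u=\{2\}$, the laws are translates. Theorems 3.1 and 4.4 give

$$
\min S_1^{\mathrm{HAG}}=\frac1C,\qquad 1-\frac{L^2}{C}\le\sup S_1^{\mathrm{HAG}}\le1-\frac{2L^2}{\pi C},
$$

$$
\min S_2^{\mathrm{HAG}}=0,\qquad \sup S_2^{\mathrm{HAG}}=1-\frac1C .
$$

Whatever $L>0$, each of the two indices takes every value in $[1/13,3/4]$.

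## 7. Conclusion

For models with at least two independent atomless inputs, the indices of the first kind are the least first-order HAG indices. The excess of a HAG index over this minimum depends on how the outputs at different inputs are coupled. It is informative when the seed has a physical meaning that fixes the coupling. Otherwise it reflects the implementation, and with additive noise it can be any part of the noise's share of the variance.

Three points remain open. First, for nonadditive noise we have placed $\mathcal H$ between two simplices but have not determined it, and (4.2) is not a closed form. Second, we have not characterized the laws of $S(f^Z)$ for a fixed model. Third, our constructions use atomless inputs, and the least value for inputs with finitely many levels is not identified.

## Appendix A. Two purification lemmas

In this appendix $d,r\ge1$. Identities between integrals in $x_j$ hold for almost every value of the other coordinates.

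Lemma A.1 is a weighted, vector-valued variant of a theorem in [7], according to which a function with values in $[0,1]$ has the same marginals as an indicator function. We prove it by the extreme point method of [12].

**Lemma A.1.** *If $h:[0,1)^d\to\mathbb R^r$ is integrable, there is a Borel function $\epsilon$ with values in $\{-1,1\}$ such that $\int\epsilon h\,dx_j=0$ for $j=1,\dots,d$.*

*Proof.* Let $\mathcal C$ be the set of $\epsilon\in L^\infty$ such that $|\epsilon|\le1$ and $\int\epsilon h\phi\,dx=0$ for every $j$ and every bounded $\phi$ not depending on $x_j$. This set contains $0$ and is convex and weak-$*$ compact. It therefore has an extreme point $\epsilon$.

Suppose that $A=\{|\epsilon|\le1-\delta\}$ has positive measure for some $\delta>0$, and put $N=dr+1$. By Lebesgue's density theorem, there is a cube, of side $N\lambda$ say, in which the complement of $A$ has measure less than $\lambda^d$. Divide it into the cubes $B+\lambda k$, $k\in\{0,\dots,N-1\}^d$. The set $B'$ of those $x\in B$ with $x+\lambda k\in A$ for all $k$ has positive measure.

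For $x\in B'$, consider the linear system

$$
\sum_{k_j=0}^{N-1}c_k\,h(x+\lambda k)=0\qquad\text{for all }j\text{ and all }(k_l)_{l\ne j}.
$$

It has $drN^{d-1}<N^d$ scalar equations, so it has a solution $c(x)$ with $\max_k|c_k(x)|=\delta$. To make $c$ Borel, take the first basis vector whose orthogonal projection on the solution space is nonzero, and rescale that projection.

Put $\zeta(x+\lambda k)=c_k(x)$ for $x\in B'$, and $\zeta=0$ elsewhere. If $\phi$ does not depend on $x_j$, summing over $k_j$ first gives $\int\zeta h\phi\,dx=0$. Hence $\epsilon\pm\zeta\in\mathcal C$, which contradicts extremality. So $|\epsilon|=1$ almost everywhere. ∎

Classical purification [3] replaces a random choice by one deterministic function with the same integrals. We need a family of such functions that also has the right law at each point.

**Lemma A.2.** *Let $\psi:[0,1)^d\times[0,1]\to\mathbb R^r$ be Borel and integrable. There are a seed $Z$ and a Borel function $T$ such that $T(x,Z)$ is uniform on $[0,1]$ for every $x$ and, for every $z$ and $j$,*

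$$
\int\psi(x,T(x,z))\,dx_j=\int\!\!\int_0^1\psi(x,t)\,dt\,dx_j .
$$

*Proof.* After a change on a null set of $x$, each $\psi(x,\cdot)$ is integrable. Let $Z=(Z_1,Z_2,\dots)$ be independent fair signs. We define nested closed dyadic intervals $I_n(x)$ of length $2^{-n}$, depending on $z_1,\dots,z_n$, with $I_0=[0,1]$.

Fix $z_1,\dots,z_n$, and let $\psi_n(x)$ be the mean of $\psi(x,\cdot)$ over $I_n(x)$. The means over the right and left halves of $I_n(x)$ are $\psi_n(x)\pm h_n(x)$, where $h_n$ is integrable. Choose $\epsilon_n$ for $h_n$ by Lemma A.1. Let $I_{n+1}(x)$ be the right half if $z_{n+1}\epsilon_n(x)=1$, and the left half otherwise. Then

$$
\psi_{n+1}=\psi_n+z_{n+1}\epsilon_nh_n ,
$$

so $\int\psi_n\,dx_j=\int\psi_0\,dx_j$ for all $n$, $j$ and $z$.

Let $T(x,z)$ be the common point of the intervals. It is Borel, because each step involves finitely many choices. For fixed $x$, each half is chosen with conditional probability $1/2$. So $T(x,Z)$ is uniform, and $I_n(x)$ is almost surely the only dyadic interval of its length that contains it.

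It follows that $\mathrm E\int|\psi_n(x)-\psi(x,T(x,Z))|\,dx$ is the $L^1$ distance between $\psi$ and its $n$th dyadic average in $t$. This distance tends to zero. The identity therefore holds for almost every $z$, and we replace the other seeds by a good one. ∎

## Appendix B. Proofs

### Proof of Theorem 3.1

We have $\|f^Z_v\|^2=S_v(f^Z)\operatorname{Var}f^Z$, including when the trajectory is constant. By (2.1) and the Cauchy–Schwarz inequality,

$$
\|g_v\|\le\mathrm E\|f_v^Z\|=\mathrm E\sqrt{S_v(f^Z)\operatorname{Var}f^Z}\le\sqrt{S_v^{\mathrm{HAG}}D}. \tag{B.1}
$$

This proves (i).

For (ii), apply Lemma A.2 with $d=p$ and $\psi=(q,q^2)$, and put $f(x,z)=q(x,T(x,z))$. This is a representation. Since $\int f^z\,dx_j=\int g\,dx_j$, we have $f^z_v=g_v$ whenever $j\notin v$. As $j$ is arbitrary, this covers every $v\ne[p]$, including $v=\emptyset$. Finally $\|f^z\|^2=\mathrm EY^2$, so $\operatorname{Var}f^z=D$. ∎

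### Proof of Theorem 3.2

After an increasing homeomorphism, the outputs lie in $(0,1)$. Define the spread of a model $R$ by

$$
\operatorname{sp}(R)=\iiint|y-y'|\,R_x(dy)R_x(dy')\,dx .
$$

*Step 1: splitting.* Let $R$ be dominated by a $\sigma$-finite measure $\nu$, and let $N\ge2$. We construct models $R^0,\dots,R^{N-1}$, dominated by $\nu$, such that

$$
\frac1N\sum_lR^l_x=R_x,\qquad \int R^l_x\,dx_j=\int R_x\,dx_j\ \text{ for all }j,\qquad \operatorname{sp}(R^l)\le\frac2N . \tag{B.2}
$$

Let $\rho(x,y)$ be a jointly measurable density of $R_x$. For a positive integer $M$, put $\lambda=1/(MN)$ and $B=\bigcup_{i=0}^{M-1}[i/M,\,i/M+\lambda)$. Each $x$ is uniquely $\xi+\lambda k$ with $\xi\in B^p$ and $k\in\{0,\dots,N-1\}^p$.

Let $C_\xi$ be the measure with density $\min_k\rho(\xi+\lambda k,\cdot)$, and let $c(\xi)$ be its mass. Then

$$
1-c(\xi)\le\sum_k\int|\rho(\xi+\lambda k,y)-\rho(\xi,y)|\,\nu(dy).
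$$

Extend $\rho$ by zero outside the cube. Translations in $x$ are continuous in $L^1(dx\otimes\nu)$, so we can choose $M$ such that

$$
2N^p\int_{B^p}(1-c(\xi))\,d\xi\le1/N .
$$

For $0\le l<N$, let $C^l_\xi$ be $c(\xi)$ times the law of the quantile of $C_\xi/c(\xi)$ at a level uniform on $(l/N,(l+1)/N)$. Take it to be zero if $c(\xi)=0$. These measures have average $C_\xi$, and they are carried by intervals whose lengths sum to at most one. Define

$$
R^l_{\xi+\lambda k}=R_{\xi+\lambda k}-C_\xi+C_\xi^{\,(l+k_1+\dots+k_p)\bmod N}.
$$

This is a probability measure dominated by $\nu$. Averaging over $l$, or over any one $k_j$, cancels the last two terms. This gives the two identities in (B.2).

Two independent draws from this measure both come from the last term with probability at least $1-2(1-c(\xi))$. In that case their distance is at most the length of the corresponding interval. Sum over $k$ and integrate over $B^p$, which has measure $N^{-p}$. This gives

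$$
\operatorname{sp}(R^l)\le2N^p\int_{B^p}(1-c(\xi))\,d\xi+\frac1N\le\frac2N .
$$

*Step 2: iteration.* Start from $R^{(0)}=Q$. At stage $n\ge1$, split $R^{(n-1)}$ with $N=n+1$, and let $R^{(n)}$ be one of the parts, chosen uniformly. The seed is the sequence of choices.

For each $x$, the mean $M_n(x)$ of $R_x^{(n)}$ is a bounded martingale. It converges almost surely to $f(x,Z):=\limsup_nM_n(x)$. If $\phi$ is $1$-Lipschitz on $[0,1]$, then

$$
\int\Big|\int\phi\,dR^{(n)}_x-\phi(M_n(x))\Big|\,dx\le\operatorname{sp}(R^{(n)})\to0 .
$$

So, for almost every $z$, $\int\phi\,dR^{(n)}_x$ tends to $\phi(f^z(x))$ in $L^1(dx)$. By (B.2) and bounded convergence,

$$
\mathrm E\,\phi(f(x,Z))=\int\phi\,dQ_x,\qquad \int\phi(f^z(x))\,dx_j=\iint\phi\,dQ_x\,dx_j ,
$$

for almost every $x$ and almost every $z$, respectively.

The countably many functions $\phi(y)=y^k/k$ determine laws on $[0,1]$. Up to the null sets handled in Section 2.1, the first identity thus says that $f$ is a representation. The second gives the claim for $u=[p]\setminus\{j\}$, and hence for its subsets. ∎

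### Proof of Proposition 4.1

The argument separates frequencies, as the Fourier amplitude sensitivity test does [2]. The function $\tilde e(x,t)=e(x,\tau(t))$ has zero mean in $t$ and gives the same numbers $N_w$ as $e$. Given $\varepsilon>0$, choose real trigonometric polynomials $G(x)$ and

$$
\phi(x,t)=\sum_{k,\ \ell\ne0}c_{k,\ell}\exp\big(2\pi\mathrm i(k\cdot x+\ell t)\big)
$$

such that $\|g-G\|^2+\iint(\tilde e-\phi)^2\,dx\,dt\le\varepsilon^2$. Put

$$
h^z(x)=G(x)+\phi\Big(x,\,z+K\sum_{j\in v}x_j\Big).
$$

Integrating in $z$ first shows that $\mathrm E\|f_{v,K}^Z-h^Z\|^2\le\varepsilon^2$ for every $K$.

The second term of $h^z$ has the frequencies $k+\ell K\mathbf 1_v$. Let $K$ exceed twice the largest $|k_j|$ occurring in $G$ or $\phi$. These frequencies are then distinct from each other and from those of $G$, and the support of $k+\ell K\mathbf 1_v$ is $\operatorname{supp}(k)\cup v$.

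The component $w$ of a function is the part of its Fourier series whose frequencies have support $w$. Hence, for every $z$,

$$
\|h^z_w\|^2=\|G_w\|^2+\sum_{w':\,w'\cup v=w}\int_0^1\|\phi(\cdot,t)_{w'}\|^2\,dt .
$$

For $w\ne\emptyset$, the triangle inequality shows that the square root of the right side is within $\varepsilon$ of $(Ds_w^{(v)})^{1/2}$. Since $\varepsilon$ is arbitrary, $\|(f^Z_{v,K})_w\|\to(Ds^{(v)}_w)^{1/2}$ in mean square. The squares of these limits sum to $D>0$, so $S(f^Z_{v,K})\to s^{(v)}$ in probability. The expectations converge because the indices are bounded. ∎

### Proof of Theorem 4.2

(i) Let an additional coin in the seed choose between two representations. The result is a representation whose HAG vector is the corresponding convex combination. The inclusion follows from Theorem 3.1(i) and $\sum_vS'_v=1-\eta$.

(ii) We first show that $N_\emptyset>0$. Otherwise $\int(q(x,t')-q(x,t))\,dx=0$ for almost all $t<t'$. The integrand is nonnegative, so $q(x,\cdot)$ is almost everywhere constant for almost every $x$. This contradicts $\sigma^2>0$.

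The vector $s^{(v)}-S'$ is supported by the supersets of $v$, and its coordinate $v$ is at least $N_\emptyset/D$. These vectors thus form a triangular matrix with positive diagonal, and the $s^{(v)}$ are affinely independent.

By (i) and Proposition 4.1, the closure of $\mathcal H$ contains their convex hull, which has the same dimension as $\Delta$. A convex set in finite dimension contains the relative interior of its closure, and the claim follows.

(iii) Apply Lemma A.2 in the variables $x_v$ to

$$
\psi(x_v,t)=\big(e(t),\ e(t)^2,\ g_v(x_v)e(t)\big).
$$

Put $r^z(x)=e(T(x_v,z))$ and $f^z=g+r^z$. This is a representation. The function $r^z$ depends on $x_v$ only and has zero integral in each $x_j$, $j\in v$. So it equals its own component $v$. It is orthogonal to $g_v$, and $\|r^z\|^2=\sigma^2$. Hence $S(f^z)=S'+\eta\delta_v$. All the vertices of $S'+\eta\Delta$ therefore lie in $\mathcal H$, and (i) gives the equality. ∎

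### Proof of Theorem 4.4

We use Jansen's formula [10]:

$$
J(h):=\tfrac12\mathrm E\big(h(X)-h(X')\big)^2=\sum_{w\not\subset u}\|h_w\|^2=\big(1-\bar S_u(h)\big)\operatorname{Var}h .
$$

*Upper bound.* On the real line, $W_2(Q_x,Q_{x'})^2=\int_0^1(q(x,t)-q(x',t))^2\,dt$. Therefore

$$
\sum_{w\not\subset u}s_w^{(u)}=\frac1D\sum_{w\not\subset u}(V_w+N_w)=\frac1D\int_0^1J(q(\cdot,t))\,dt=\omega_2 .
$$

Proposition 4.1 gives $\theta\le\omega_2$.

*Lower bound.* In any representation, $(f(x,Z),f(x',Z))$ is a coupling of $Q_x$ and $Q_{x'}$. The Cauchy–Schwarz inequality and Minkowski's integral inequality give

$$
D\big(1-\bar S_u^{\mathrm{HAG}}\big)\ge\Big(\mathrm E\sqrt{J(f^Z)}\Big)^2\ge\tfrac12\mathrm E\Big[\mathrm E\big(|f(X,Z)-f(X',Z)|\ \big|\ X,X'\big)^2\Big]\ge D\omega_1 .
$$

*Formula (4.2).* Let $Q=\sum_k\alpha_kQ^k$. Draw $k$ with probability $\alpha_k$ and run a nearly optimal representation of $Q^k$. This shows that

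$$
\theta(Q)\le\sum_k\alpha_k\theta(Q^k)\le\sum_k\alpha_k\omega_2(Q^k).
$$

Conversely, take a representation of $Q$ and a number $\rho>1$. Consider the events $E_k=\{\rho^k\le\operatorname{Var}f^Z<\rho^{k+1}\}$, $k\in\mathbb Z$, and $E_{-\infty}=\{\operatorname{Var}f^Z=0\}$. Keep those with $\alpha_k:=P(E_k)>0$, and let $Q^k_x$ be the law of $f(x,Z)$ given $E_k$. Then $Q=\sum_k\alpha_kQ^k$.

For finite $k$, the output variance $D_k$ of $Q^k$ is at least $\rho^k$, by (2.1). The coupling property now gives

$$
\mathrm E\big(1-\bar S_u(f^Z)\,\big|\,E_k\big)\ge\frac{\mathrm E(J(f^Z)|E_k)}{\rho^{k+1}}\ge\frac{D_k\,\omega_2(Q^k)}{\rho^{k+1}}\ge\frac{\omega_2(Q^k)}{\rho}.
$$

For $k=-\infty$, both the left side and $\omega_2(Q^k)$ equal one. Sum with the weights $\alpha_k$ and let $\rho\downarrow1$. ∎

### Proof of Theorem 5.1

(i) Multiply the first inequality in (B.1) by $c_v$ and sum over $v$:

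$$
\sum_vc_v\|g_v\|\le\mathrm E\Big[\sqrt{\operatorname{Var}f^Z}\,\sum_vc_v\sqrt{S_v(f^Z)}\Big].
$$

The Cauchy–Schwarz inequality and (2.1) give (5.1).

(ii) Let $S$ have law $\mu$. Put $a_v=\sqrt{S'_v}$ and $M_{vw}=\mathrm E\sqrt{S_vS_w}$. We first find a positive function $r$ of $S$ such that

$$
\mathrm Er^2=1,\qquad \mathrm E\big(r\sqrt{S_v}\big)\ge a_v\quad\text{for all }v .
$$

If $a=0$, take $r=1$. Otherwise we use a quadratic program, as is done for one-sided Chebyshev inequalities [13]. The matrix $M$ has positive entries, so $c^\top Mc-2a^\top c$ has a minimizer $c$ on the nonnegative orthant. The optimality conditions are $Mc\ge a$ and $c^\top Mc=a^\top c$. In particular $c\ne0$.

Put $r_0=\sum_vc_v\sqrt{S_v}>0$. Then $\mathrm E(r_0\sqrt{S_v})=(Mc)_v\ge a_v$. By (5.1), $\mathrm Er_0^2=a^\top c\le(\mathrm Er_0^2)^{1/2}$, so $\mathrm Er_0^2\le1$. Hence $r=r_0/(\mathrm Er_0^2)^{1/2}$ has the required properties.

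Let $h_v=g_v/\|g_v\|$. If $g_v=0$, let $h_v$ be any unit vector equal to its own component $v$. Let $\xi_v$ be random signs, independent of $S$, with means $a_v/\mathrm E(r\sqrt{S_v})$. With the seed $Z=(S,\xi)$, define

$$
f^Z=g_\emptyset+\sqrt D\,r\sum_{v\ne\emptyset}\xi_v\sqrt{S_v}\,h_v .
$$

Then $S(f^Z)=S$ and $\mathrm Ef^Z=g$. The output variance is $D\,\mathrm Er^2=D$, so the noise variance is $\sigma^2$. ∎

### Proof of Proposition 5.2

The function $\bar f_m$ represents a model with mean function $g$ and noise variance $\sigma^2/m$. Theorem 4.2(i) applied to that model gives (5.2), and the comparison of expectations follows.

Suppose that the noise is additive. Let the seed consist of $K$ independent copies $\varepsilon_0,\dots,\varepsilon_{K-1}$ of the noise, and put $f=g+\varepsilon_{\lfloor Kx_j\rfloor}$. Then $\bar f_m=g+r$, where $r$ is a step function of $x_j$. Its $K$ values are independent and identically distributed, with mean zero and variance $\sigma^2/m$.

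As $K\to\infty$, $\|r\|^2\to\sigma^2/m$ in probability. For every square-integrable function $h$ of $x_j$,

$$
\mathrm E\langle r,h\rangle^2\le\frac{\sigma^2\|h\|^2}{mK}.
$$

Taking $h=1$ and $h=g_j$ shows that $\|(\bar f_m)_j\|^2\to V_j+\sigma^2/m$ in probability. This limit exceeds $\|(\bar f_m)_i\|^2=V_i$ when $m<\sigma^2/(V_i-V_j)$. ∎

### Proof of Proposition 5.3

Put $A=\|(\bar f_m)_i\|$, $B=\|(\bar f_m)_j\|$, $\kappa=a^2+b^2+\gamma$ and $\alpha=P(B\ge A)$. The probability to be bounded is $\alpha$. By (2.1), $\mathrm EA\ge a$, $\mathrm EB\ge b$ and $\mathrm E(A^2+B^2)\le\kappa$.

For $t\ge0$,

$$
\big((1+t)A+tB\big)^2\le\Big(2t^2+2t+1-\tfrac12\mathbf 1_{\{B\ge A\}}\Big)(A^2+B^2).
$$

If $B<A$, this is the Cauchy–Schwarz inequality. If $B\ge A$, it follows from $(1+t)A+tB\le(t+\frac12)(A+B)$.

Take square roots and expectations, and apply the Cauchy–Schwarz inequality again. We get $(a+t(a+b))^2\le\kappa(2t^2+2t+1-\alpha/2)$. With $d=a-b$, this reads

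$$
\frac{\kappa\alpha}2\le(2\gamma+d^2)t^2+2(\gamma-bd)t+b^2+\gamma .
$$

The choice $t=0$ gives the second bound. If $\gamma\le bd$, the choice $t=(bd-\gamma)/(2\gamma+d^2)$ makes the right side equal to $\kappa\gamma/(2\gamma+d^2)$. This gives the first bound.

For the case of equality, let $m=1$ and let $\alpha$ now denote the stated bound. Define $(A,B)$ as follows.

| Case | With probability $\alpha$ | With probability $1-\alpha$ |
|---|---|---|
| First | $(a-d/2,\ b+d/2)$ | $(a+\gamma/d,\ b-\gamma/d)$ |
| Second | $(\kappa/(2a),\ \kappa/(2a))$ | $(\kappa/a,\ 0)$ |
| Third | $(a,\ \sqrt{b^2+\gamma})$ | not needed |

In each case $A,B\ge0$, $\mathrm EA=a$, $\mathrm EB\ge b$, $\mathrm EB>0$, $\mathrm E(A^2+B^2)=\kappa$ and $P(B\ge A)=\alpha$. Let $\xi$ be an independent sign with mean $b/\mathrm EB$, and let $h_i,h_j$ be as in the proof of Theorem 5.1. Then

$$
f^Z=g-g_i-g_j+Ah_i+\xi Bh_j
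$$

has mean function $g$ and noise variance $\sigma^2$, and it attains the bound. ∎
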